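# Exact Quantitative Analysis of Markov Decision Processes with Small Treewidth and Bounded Horizon in Near-Linear Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** Markov chains (MCs) and Markov decision processes (MDPs) are commonly analyzed with respect to hitting probabilities, discounted sums and mean payoffs. Asadi, Chatterjee, Goharshady, Mohammadi and Pavlogiannis solve these problems in $O((n+m)t^2)$ time on an MC with $n$ vertices, $m$ edges and a tree decomposition of width $t$. For MDPs their bound is multiplied by the number $\kappa$ of strategy iterations, which can be $\Omega(n)$ even for treewidth 2 and discount factor $1/2$.

We remove the dependence on $\kappa$. Our bounds depend instead on a horizon $H$. For discount factor $\lambda$, the horizon is $1/(1-\lambda)$. For the other two objectives it is an assumed bound, valid under all strategies, on the expected time to absorption or to a fixed vertex. We compute the exact values and an optimal strategy with $O((n+m)\,t^2H^4\log^8(nH))$ arithmetic operations, deterministically. This is near-linear for every fixed discount factor and treewidth. For large horizons we give a Las Vegas algorithm that uses $\tilde O((n+m)^{3/2}\,t^{5/2}\log H)$ operations in expectation. To our knowledge, all earlier bounds for the exact problem are at least quadratic, even for constant $t$ and $H$.

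## 1 Introduction

*Markov Decision Processes.* An MC describes a system whose transitions are all random. An MDP also has vertices at which a controller chooses the transition [13]. In verification, MDPs model programs and protocols that combine randomness with non-determinism.

*Quantitative Analysis.* Three quantities are usually of interest: the probability of reaching a target set, the expected discounted sum of the rewards, and the expected long-run average reward. Solving an MDP *exactly* means computing the maximum of such a quantity from every vertex, together with a strategy that attains it.

*Analysis Algorithms.* Value iteration and interior-point methods produce approximations. Rounding these to an exact solution is expensive, since the values can have $\Omega(n)$ bits even when every input number has constant length. Strategy iteration is exact, but it solves one MC per iteration. For discount factor $\lambda$ and $H=1/(1-\lambda)\ge2$, it needs $\kappa=O(mH\log H)$ iterations [14].

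*Treewidth.* Control-flow graphs of structured programs have small treewidth [16], and so do the MDPs obtained from them. Chatterjee and Łącki [5] exploited this for qualitative objectives. Asadi et al. [3] treated the quantitative ones. They eliminate vertices along a tree decomposition of width $t$, and obtain the bound $O((n+m)t^2)$ for MCs and $O(\kappa(n+m)t^2)$ for MDPs.

The second bound can be quadratic. Let $\lambda=1/2$ and take controlled vertices $v_0,\dots,v_{n-1}$. Give $v_0$ a loop of reward 0, and give $v_1$ an edge to $v_0$ of reward 1. For $i\ge2$, give $v_i$ an edge to $v_0$ of reward 0 and an edge to $v_{i-1}$ of reward $-4^{-n}$. The treewidth is 2. If the initial strategy always moves to $v_0$, each iteration switches one vertex, so $\kappa\ge n-2$.

*Our Contributions.* We extend the running time of [3] from MCs to MDPs, up to a factor that is polynomial in $\log n$ and in the *horizon* $H$ (Section 2.1). As in [3], time means the number of arithmetic operations. For each of the three objectives, given a horizon $H$ and a tree decomposition of width $t$, Theorem 3 provides the following.

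1. *A near-linear algorithm.* The MDP can be solved exactly and deterministically in $O((n+m)\,t^2H^4\log^8(nH))$ time.
2. *An algorithm for large horizons.* The MDP can be solved exactly in $\tilde O((n+m)^{3/2}\,t^{5/2}\log H)$ expected time.

Every discounted instance has a horizon. For hitting probabilities and mean payoffs, the existence of a horizon is an assumption on the MDP. It can also be exponential in $n$, and we claim no improvement in that case. For MCs, the bound of [3] remains better than ours.

The main idea is as follows. We discard suboptimal choices in order of decreasing suboptimality, in phases. There can be $\Omega(n)$ phases, so a phase cannot afford to read the whole MDP. Each phase starts from the least-squares solution of *all* remaining Bellman inequalities, read as equations. It then moves towards the optimum in the norm of that least-squares problem. The number of moves can be charged to the choices that are about to be discarded, and small treewidth makes each move cheap.

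*Closest Related Works.* For linear systems, the dependence on $t$ can be improved by fast matrix multiplication [15], but this does not affect $\kappa$. Dong, Lee and Ye [7] solve linear programs of small treewidth to accuracy $\varepsilon$ in time near-linear in their size and linear in $\log(1/\varepsilon)$. Gu and Song [9] improve the dependence on the width. Graur, Sidford and Tu [8] reduce the exact solution of a discounted MDP to $\tilde O(n)$ approximate solutions and strategy evaluations.

Combining [8] with [7] and [3] gives $\tilde O(n\cdot(n+m)t^2\log H)$ expected time. This is the best earlier dependence on $n$ that we know. Our algorithms replace the leading factor $n$ by $H^4$ and by $\sqrt{(n+m)t}$ respectively, up to logarithms. Linear programming was recently shown by OpenAI to be strongly polynomial (see [10]). This removes all dependence on $H$, but the improved bound of [10] still has degree 50.

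We use several known techniques. Discarding actions one scale at a time appears in [18, 8]. Our moves are those of the relaxation method [1, 12], and their recursive merging is a form of Chubanov's divide-and-conquer scheme [6]. The data structure is nested dissection [11] with rank-one updates. Tracking only large coordinate changes over dyadic time intervals is familiar from robust interior-point methods such as [7]. The reduction for mean payoffs is due to Akian and Gaubert [2]. What we add is the choice of norm and moves in Section 3.1, and the amortization across scales in Sections 3.3 and 3.4.

## 2 Preliminaries

### 2.1 Markov Decision Processes and Bellman Systems

*Markov Decision Processes.* An MDP is a directed graph $(V,E)$ with $n\ge 2$ vertices and $m$ edges, in which every vertex is *controlled* or *probabilistic*. Every vertex has an outgoing edge, so $m\ge n$. A probabilistic vertex $v$ has a distribution $\delta(v)$ on its successors, and we drop edges of probability zero. A *strategy* selects a successor for each controlled vertex, and so defines a random walk $v_0,v_1,\dots$ from every start vertex.

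*Objectives.* Let $\mathfrak T\subseteq V$ be a target set, $R:E\to\mathbb R$ a reward function and $\lambda\in(0,1)$. The *hitting probability*, *discounted sum* and *mean payoff* of the walk are
$$\Pr[\exists i:\ v_i\in\mathfrak T],\qquad \mathbb E\sum_{i\ge0}\lambda^iR(v_i,v_{i+1}),\qquad \lim_{j\to\infty}\frac1j\,\mathbb E\sum_{i<j}R(v_i,v_{i+1}).$$
The *value* of a vertex is the maximum of the chosen quantity over all strategies.

*Horizon.* An integer $H\ge2$ is a *horizon* for the objective in the following cases.

- *Discounted sum:* $H\ge1/(1-\lambda)$.
- *Hitting probabilities:* under every strategy and from every vertex, the walk takes at most $H$ expected steps to reach either $\mathfrak T$ or a vertex with no path to $\mathfrak T$.
- *Mean payoff:* a vertex $z$ is given, and under every strategy and from every vertex, the walk takes at most $H$ expected steps to reach $z$.

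We assume that $H$ is part of the input. Arithmetic operations and comparisons have unit cost, and $\tilde O$ hides factors polylogarithmic in the number of vertices.

*Bellman Systems.* A *Bellman system* has a set $X$ of variables and $N$ *rows*. A row $a$ has an *owner* $o(a)\in X$, a reward $r_a$, and a nonnegative row vector $P_a\in\mathbb R^X$ whose entries sum to at most 1. It stands for the inequality $x_{o(a)}\ge r_a+P_ax$. Every variable owns at least one row, so $|X|\le N$. We write
$$A_ax=x_{o(a)}-P_ax,\qquad s_a(x)=A_ax-r_a,$$
and call $s_a(x)$ the *slack* of $a$ at $x$. Note that $|A_ae|\le2\|e\|_\infty$ for all $e$.

A *policy* $\pi$ selects for each variable $v$ a row $\pi(v)$ that it owns. It defines a walk which, at $v$, collects $r_{\pi(v)}$, moves according to $P_{\pi(v)}$, and stops with the remaining probability. Let $P_\pi$ be its transition matrix. The system has *horizon* $H$ if every such walk uses at most $H$ rows in expectation, that is,
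$$\sum_{j\ge0}P_\pi^j\mathbf 1\le H\mathbf 1\quad\text{for all }\pi.$$

It is then classical [17, 13] that exactly one vector $x^*$ satisfies $\min_{o(a)=v}s_a(x^*)=0$ for all $v$. We call it the *solution*. It is the maximum expected total reward from each variable. Put $s_a^*=s_a(x^*)\ge0$, and call $a$ *tight* if $s_a^*=0$. Every policy made of tight rows attains $x^*$.

*Live Sets.* A *live set* is a set $L$ of rows that contains all tight rows. Its members are the *live* rows.

**Lemma 1.** *Consider a system of horizon $H$, a live set $L$ and $\varepsilon\ge0$.*

1. *If $s_a(x)\ge-\varepsilon$ for all $a\in L$, then $x\ge x^*-H\varepsilon\mathbf 1$.*
2. *If every variable owns a row with $s_a(x)\le\varepsilon$, then $x\le x^*+H\varepsilon\mathbf 1$.*
3. *If $\pi$ is a policy and $e$ vanishes outside $U\subseteq X$, then $\|e\|_\infty\le H\max_{v\in U}|A_{\pi(v)}e|$.*

*Proof.* For every policy, $(I-P_\pi)^{-1}$ is nonnegative and has row sums at most $H$. The vector $(I-P_\pi)(x-x^*)$ has entries $s_{\pi(v)}(x)-s^*_{\pi(v)}$. For a policy of tight rows these are at least $-\varepsilon$, which gives part 1. For the rows in part 2 they are at most $\varepsilon$, which gives part 2. For part 3, apply the same bound to the principal submatrix of $P_\pi$ on $U$. ∎

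### 2.2 Tree Decompositions, Treewidth and Row Trees

*Tree Decompositions.* A tree decomposition of a graph is a tree of vertex sets, called *bags*. The endpoints of each edge lie in a common bag, and the bags containing any given vertex form a nonempty subtree. The *width* is the largest bag size minus one, and the *treewidth* is the least possible width. We assume that a decomposition of width $t\ge1$ with $O(n)$ bags is given.

Bodlaender and Hagerup [4] turn such a decomposition into a rooted binary one with $O(n)$ bags, depth $O(\log n)$ and width at most $3t+2$. Each new bag is a union of at most three old ones, and the construction takes $O(nt)$ time.

*Row Trees.* A variable *occurs* in row $a$ if it is $o(a)$ or lies in the support of $P_a$. A *row tree* is a rooted binary tree whose leaves are the rows. For a node $b$ we use the following notation.

- The *boundary* $\partial b$ consists of the variables that occur both in a row below $b$ and in a row not below $b$.
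- The *interior* $\operatorname{int}(b)$ consists of the variables that occur only below $b$.
- If $b$ has children $b_1,b_2$, then $B_b=\partial b_1\cup\partial b_2$. If $b$ is a leaf, $B_b$ is the set of variables of its row.
- $I_b=B_b\setminus\partial b$, and $L_b$ is the set of live rows below $b$.

A variable lies in $I_b$ exactly for the lowest node $b$ that is above all its occurrences. So the sets $I_b$ partition $X$. The sets $B_b$ form a tree decomposition in which the variables of each row share a bag.

A system is *$k$-decomposed*, for $k\ge2$, if at most three variables occur in each row and the system comes with a row tree of depth $h=O(\log N)$ in which all boundaries have size at most $k$.

## 3 Algorithms for MDPs with Small Treewidth

Section 3.1 gives an algorithm for arbitrary Bellman systems that makes $O(NH^4)$ moves in total. Section 3.2 builds a data structure on the row tree, and Section 3.3 uses it to perform each move in $k^2\log^{O(1)}(NH)$ amortized time. Section 3.4 treats large horizons. Section 3.5 reduces the three objectives to $O(t)$-decomposed systems.

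### 3.1 A Simple Algorithm for Solving Bellman Systems

For a live set $L$, define
$$M=\sum_{a\in L}A_a^{\top}A_a,\qquad\langle d,e\rangle_L=d^\top Me,\qquad\|d\|_L^2=\sum_{a\in L}(A_ad)^2.$$
Lemma 1(3) gives
$$\|d\|_\infty\le H\|d\|_L,\tag{1}$$
so $M$ is positive definite. Let $x^0$ be the minimizer of $\sum_{a\in L}s_a(x)^2$, let $\Phi^0$ be the minimum, and put $\Phi^*=\sum_{a\in L}(s_a^*)^2$. By Pythagoras,
$$\Phi^0+\|x^0-x^*\|_L^2=\Phi^*.\tag{2}$$
All these quantities change when $L$ shrinks.

A *phase with ratio $K\ge2$* receives $\Delta>0$ such that $s_a^*\le\Delta$ for all live rows. It deletes some non-tight rows from $L$, so that afterwards $s_a^*\le\Delta/K$ for all live rows. Both of our algorithms use the following loop.

**Algorithm 1.** Solving a Bellman system in phases.

```
1  L ← all rows;  Δ ← ∞
2  while Φ⁰ > 0:
3      find a live row a with s_a(x⁰)² ≥ Φ⁰/N
4      Δ ← min(Δ, 3HN·|s_a(x⁰)|)
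5      run a phase with ratio K on Δ
6      Δ ← Δ/K
7  return x⁰ and any policy made of live rows
```

**Lemma 2.** *Algorithm 1 returns $x^*$ and a policy of tight rows. It runs $O(N+N\log(NH)/\log K)$ phases. Moreover, with $\Phi^*$ and $\Delta$ taken at the start of each phase,*
$$\sum_{\text{phases}}\Phi^*/\Delta^2\le4N/3.\tag{3}$$

*Proof.* Let $a$ be the row found in line 3, and put $\varepsilon=N|s_a(x^0)|$. Every live slack at $x^0$ has absolute value at most $\sqrt{\Phi^0}\le\varepsilon$. Lemma 1 gives $\|x^0-x^*\|_\infty\le H\varepsilon$, so every live slack at $x^*$ is at most $\varepsilon+2H\varepsilon\le3H\varepsilon$. By induction, each phase therefore receives a valid $\Delta$.

By (2), $\Delta\le3HN\sqrt{\Phi^*}$. So at the start of each phase, some row $a'$ satisfies $\Delta/(3HN^2)\le s_{a'}^*\le\Delta$. Since $\Delta$ falls by a factor of at least $K$ per phase, a fixed row satisfies this in $O(1+\log(NH)/\log K)$ phases. This bounds the number of phases.

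When $\Phi^0=0$, all live slacks vanish at $x^0$. Then $x^0=x^*$ by Lemma 1, and all live rows are tight.

Finally, a row contributes $(s_a^*/\Delta)^2\le1$ to (3) in each phase at whose start it is live. These contributions grow by a factor of at least 4 from one phase to the next, so they sum to at most $4/3$. ∎

In view of (3), we want a phase whose cost is proportional to $\Phi^*/\Delta^2$. By (2), $\Phi^*$ bounds the squared distance from $x^0$ to $x^*$. We therefore measure progress by this distance. Call $d$ a *$p$-step at $x$* if
$$\|d\|_L^2\le2p\qquad\text{and}\qquad\|x+d-x^*\|_L^2\le\|x-x^*\|_L^2-p.$$
The next lemma shows that approximate slacks either reveal a step or allow the phase to end. We write $\mathbf 1_v$ for the unit vector of $v$.

**Lemma 3.** *Let $\tau=\Delta/(40H^2)$ and $x\in\mathbb R^X$. Suppose that $|\bar s_a-s_a(x)|\le\tau$ for all $a\in L$.*

1. *If $\bar s_a\le-2\tau$ for a live row $a$, then $M^{-1}g$ is a $\tau^2$-step at $x$ for $g=\tau A_a^\top$.*
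2. *If case 1 does not apply, and all live rows owned by some $v$ have $\bar s_a\ge5H\tau$, then $M^{-1}g$ is a $\tau^2$-step at $x$ for $g=-(\tau/H)\mathbf 1_v$.*
3. *If neither case applies, then $|\bar s_a-s_a^*|\le\Delta/4$ for all $a\in L$.*

*Proof.* Put $e=x-x^*$. In cases 1 and 2, let $d=M^{-1}g$. Then $\|d\|_L^2=g^\top d\le\tau\|d\|_L$, by the definition of the norm in case 1 and by (1) in case 2. Hence $\|d\|_L\le\tau$. Since
$$\|e+d\|_L^2=\|e\|_L^2+2g^\top e+\|d\|_L^2,$$
it suffices to show that $g^\top e\le-\tau^2$.

In case 1 we have $A_ae=s_a(x)-s_a^*\le-\tau$, as required.

If case 1 does not apply, all live slacks at $x$ are at least $-3\tau$, so $e\ge-3H\tau\mathbf 1$ by Lemma 1(1). In case 2, let $a$ be a tight row owned by $v$. It is live, so $A_ae=s_a(x)\ge4H\tau$. Thus $e_v=A_ae+P_ae\ge H\tau$, which gives $g^\top e\le-\tau^2$.

In case 3, every variable also owns a row with $s_a(x)\le6H\tau$, so $e\le6H^2\tau\mathbf 1$ by Lemma 1(2). The two bounds on $e$ give $|A_ae|\le6H^2\tau+3H\tau$. Hence $|\bar s_a-s_a^*|\le10H^2\tau=\Delta/4$. ∎

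This gives a phase with ratio 2. Start at $x^0$ and take steps until case 3 applies. Then delete the rows with $\bar s_a>\Delta/4$. These rows are not tight, and all remaining rows have $s_a^*\le\Delta/2$.

By (2), the phase takes at most $\Phi^*/\tau^2$ steps. By (3), the whole algorithm takes $O(NH^4)$ steps. However, one step may change every coordinate of $x$, so we cannot store $x$ explicitly.

### 3.2 Maintaining Least-Squares Solutions in Small Treewidth

**Lemma 4.** *For a $k$-decomposed system, after $O(Nk^2)$ preprocessing time, a live set that initially contains all rows can be maintained under the following operations. Here $\theta>0$ is part of the query.*

1. *Delete a non-tight row, in $O(k^2h)$ time.*
2. *Compute $\Phi^0$, and a row as in line 3 of Algorithm 1 with its slack, in $O(k^2h)$ time.*
3. *List the live rows with $|s_a(x^0)|>\theta$, with their slacks, in $O((1+\Phi^0/\theta^2)k^2h)$ time.*
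4. *Let $g$ be given as a sum of $j\ge1$ multiples of unit vectors, and let $d=M^{-1}g$. Compute $\|d\|_L^2$ in $O(jk^2h)$ time. List the live rows with $|A_ad|>\theta$, with the values $A_ad$, in $O((j+\|d\|_L^2/\theta^2)k^2h)$ time.*

*The whole vector $x^0$ can be computed in $O(Nk^2)$ time.*

*Proof.* We add a coordinate $\xi$ to carry the rewards. For a node $b$, define the quadratic form
$$S_b(y,\xi)=\min\Big\{\sum_{a\in L_b}(A_ax-r_a\xi)^2:\ x_{\partial b}=y\Big\}.$$
The minimum is over the variables in $\operatorname{int}(b)$. The sum is strictly convex in these variables, because a nonzero $e$ supported on $\operatorname{int}(b)$ has $\sum_{a\in L_b}(A_ae)^2=\|e\|_L^2>0$.

Let $Q_b$ be the form $S_{b_1}+S_{b_2}$ on $B_b\cup\{\xi\}$. At a leaf $a$, let $Q_b$ be $(A_ax-r_a\xi)^2$ if $a$ is live and zero otherwise. Identify forms with symmetric matrices, and write $Q=Q_b$, $I=I_b$ and $J=\partial b\cup\{\xi\}$. By strict convexity, $Q_{II}$ is positive definite. With $G_b=Q_{II}^{-1}$ we have
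$$S_b=Q_{JJ}-Q_{JI}G_bQ_{IJ}.$$
We store $Q_b$, $G_b$ and $S_b$. A node takes $O((1+|I_b|)k^2)$ time to initialize, for a total of $O(Nk^2)$.

*Operation 1.* Suppose that $Q_b$ decreases by a rank-one matrix $\beta ww^\top$, as it does at the deleted leaf. Put
$$\gamma=1-\beta w_I^\top G_bw_I,\qquad w'=w_J-Q_{JI}G_bw_I.$$
Here $\gamma$ is the ratio of the new to the old determinant of $Q_{II}$. It is positive, since the new set is live. By the Sherman–Morrison formula, $G_b$ increases by $(\beta/\gamma)(G_bw_I)(G_bw_I)^\top$, and $S_b$ decreases by $(\beta/\gamma)w'w'^\top$. So the parent also sees a rank-one decrease, and each ancestor is updated in $O(k^2)$ time.

*Operations 2 and 3.* Set $\xi=1$. Given $x^0$ on $\partial b$, its values on $I_b$ are $-G_bQ_{IJ}(x^0_{\partial b},1)$. So we can descend from the root and compute $x^0$ in $O(k^2)$ time per visited node.

Since $x^0$ is a global minimizer, the *energy* $\sum_{a\in L_b}s_a(x^0)^2$ of $b$ equals $S_b(x^0_{\partial b},1)$. At the root this is $\Phi^0$. For operation 2, always move to the child with the larger energy per leaf. For operation 3, visit the children of every node whose energy exceeds $\theta^2$. Nodes at the same depth have disjoint row sets, so each depth has at most $\Phi^0/\theta^2$ such nodes.

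*Operation 4.* Set $\xi=0$. The vector $d$ minimizes $\|d\|_L^2-2g^\top d$. Mark each node whose interior contains one of the $j$ listed variables. These nodes lie on at most $j$ paths to the root.

Eliminating $\operatorname{int}(b)$ from the minimization leaves a linear term $-2u_b^\top d_{\partial b}$, where $u_b=0$ at unmarked nodes. At marked nodes we compute, from the bottom up,
$$u=u_{b_1}+u_{b_2}+g_{I},\qquad u_b=u_{\partial b}-Q_{\partial b,I}G_bu_I.$$
Vectors are padded with zeros, and a leaf has no child terms. We then descend using $d_I=G_b(u_I-Q_{I,\partial b}d_{\partial b})$. Visiting the marked nodes gives $\|d\|_L^2=g^\top d$.

At an unmarked node, the energy $\sum_{a\in L_b}(A_ad)^2$ equals $S_b(d_{\partial b},0)$. To list the rows, visit the children of every node that is marked or has energy above $\theta^2$. The count is as in operation 3. ∎

### 3.3 Solving Bellman Systems of Bounded Horizon in Near-Linear Time

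Lemma 4 reveals the large slack changes caused by one step. Small changes can still accumulate over many steps, and a sum of $j$ steps may change about $j^2$ slacks noticeably. To avoid this, we merge steps in pairs and keep the squared length proportional to the progress.

**Lemma 5.** *Let $d_1$ be a $p$-step at $x$, let $d_2$ be a $p$-step at $x+d_1$, and put $d=d_1+d_2$. If $\|d\|_L^2\le4p$, then $d$ is a $2p$-step at $x$. Otherwise $d/2$ is a $2p$-step at $x$.*

*Proof.* Put $e=x-x^*$. We have $\|e+d\|_L^2\le\|e\|_L^2-2p$, which proves the first claim. For the second, the triangle inequality gives $\|d/2\|_L^2\le2p$, and
$$\|e+d/2\|_L^2=\tfrac12\|e\|_L^2+\tfrac12\|e+d\|_L^2-\tfrac14\|d\|_L^2\le\|e\|_L^2-2p.\qquad∎$$

Let $\ell$ be the least integer with $2^\ell>1600NH^4$. Then $\ell=O(\log(NH))$ and $2^\ell\tau^2>N\Delta^2\ge\Phi^*$. Algorithm 2 keeps an array $\bar s$, which is zero between phases. It represents a step $M^{-1}g$ by $g$, stored as a list of multiples of unit vectors.

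**Algorithm 2.** A phase with ratio 2.

```
 1  Phase(Δ):
 2      τ ← Δ/(40H²);  θ ← τ/(ℓ+1)
 3      for each live a with |s_a(x⁰)| > θ:  s̄_a ← s_a(x⁰)
 4      Relax(ℓ)
 5      delete every row with s̄_a > Δ/4;  reset s̄ to zero

 6  Relax(i):
 7      if i = 0:
 8          if s̄_a ≤ −2τ for some live a:  return τ·A_aᵀ
 9          if all live rows of some v have s̄_a ≥ 5Hτ:  return −(τ/H)·1_v
10          abandon all pending calls, keep s̄, and go to line 5
11      g₁ ← Relax(i−1);  let d₁ denote M⁻¹g₁
12      for each live a with |A_a d₁| > θ:  s̄_a ← s̄_a + A_a d₁
13      g₂ ← Relax(i−1)
14      undo the changes made in line 12
15      g ← g₁ + g₂
16      if ‖M⁻¹g‖²_L > 2^(i+1)·τ²:  g ← g/2
17      return g
```

For the analysis, we give each call of Relax a *position*, which is never computed. The call in line 4 has position $x^0$. If a call has position $x$, then its first subcall has position $x$ and its second has position $x+d_1$.

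**Lemma 6.** *Algorithm 2 is a phase with ratio 2. Apart from the deletions, it takes time*
$$O\big(\ell+k^2h+(\Phi^*/\Delta^2)\,H^4\ell^3k^2h\big).$$

*Proof.* A call that returns leaves $\bar s$ as it found it. We claim that on entry to Relax$(i)$ at position $x$,
$$|\bar s_a-s_a(x)|\le(\ell+1-i)\theta\quad\text{for all }a\in L.$$
Line 3 establishes this for $i=\ell$. A first subcall inherits the bound of its caller. For a second subcall, line 12 ignores changes of size at most $\theta$ only. This proves the claim.

At level 0 the error is therefore at most $\tau$, and Lemma 3 applies. By induction with Lemma 5, if Relax$(i)$ returns $g$, then $M^{-1}g$ is a $2^i\tau^2$-step at its position.

Let $i_0\le\ell$ be the least nonnegative integer with $2^{i_0}\tau^2>\Phi^*$. The first call at level $i_0$ has position $x^0$. By (2), no $2^{i_0}\tau^2$-step exists at $x^0$, so this call does not return. Hence line 10 is reached inside it. At that moment case 3 of Lemma 3 holds. So line 5 deletes only non-tight rows and leaves only rows with $s_a^*\le\Delta/2$.

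We now bound the time. We maintain the list of rows with $\bar s_a\le-2\tau$. For each variable we count its live rows, and those among them with $\bar s_a\ge5H\tau$. We also maintain the list of variables whose two counts agree. All this costs $O(1)$ per change of $\bar s$ or deletion, and a call at level 0 then takes $O(1)$ time. Line 5 inspects only the entries touched during the phase.

A list returned at level $i$ has at most $3\cdot2^i$ terms. In line 12 we have $\|d_1\|_L^2/\theta^2\le2^i(\ell+1)^2$. By Lemma 4, the cost $C(i)$ of a call at level $i$, whether or not it returns, satisfies
$$C(i)\le2C(i-1)+O(2^i\ell^2k^2h).$$
Hence $C(i)=O(2^i\ell^3k^2h)$ for $i\le\ell$.

Line 4 costs $O(\ell)+C(i_0)$, and either $i_0=0$ or $2^{i_0}\le2\Phi^*/\tau^2$. Line 3 costs $O((1+\ell^2\Phi^*/\tau^2)k^2h)$, by Lemma 4 and (2). Substituting $\tau=\Delta/(40H^2)$ gives the stated bound. ∎

By Lemma 2 there are $O(N\ell)$ phases, and the ratios $\Phi^*/\Delta^2$ sum to $O(N)$. Lines 2–4 of Algorithm 1 cost $O(k^2h)$ per phase, and all deletions together cost $O(Nk^2h)$. Adding these bounds proves our first theorem.

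**Theorem 1.** *Given a $k$-decomposed Bellman system with $N$ rows and horizon $H$, Algorithms 1 and 2 compute its solution and a policy of tight rows in $O(Nk^2H^4\log N\log^3(NH))$ time.*

### 3.4 Solving Bellman Systems of Large Horizon

We now design a phase whose cost is logarithmic in $H$. Put $Z=10NH$ and $\Delta_j=\Delta/Z^j$. The phase will have ratio $Z$. We may assume that $k\le N$. We rely on the following result.

**Fact** ([7, Theorem 1.1]). *Consider a linear program $\min\{c^\top y:Dy=f,\ l\le y\le u\}$ with $N'$ variables, where $D$ has full row rank. Join two rows of $D$ if both are nonzero in some column, and suppose that a tree decomposition of width $w$ of this graph is given. Suppose also that some feasible $y$ satisfies $l+\varrho\mathbf 1\le y\le u-\varrho\mathbf 1$. Then, for $0<\varepsilon\le1/2$, a feasible point whose objective is within $\varepsilon\|c\|_2\|u-l\|_2$ of the optimum can be found in expected time $\tilde O(N'w^2\log(\|u-l\|_2/(\varepsilon\varrho)))$.*

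**Lemma 7.** *Consider a Bellman system with $N'\le N$ rows and horizon $H$. Suppose we are given a tree decomposition of width $O(k)$ in which the variables of each row share a bag, and a point at which all slacks have absolute value at most $Z\Delta$. Then the solution can be computed to within $\Delta_4$ in each coordinate, in $\tilde O(N'k^2\log Z)$ expected time after reading the decomposition.*

*Proof.* Contract redundant bags, so that $O(N')$ bags remain. Move the origin to the given point and scale by $Z\Delta$. Now $|r_a|\le1$, and we need accuracy $Z^{-5}$. Let $x'$ be the solution.

Let $\varphi$ be the solution when all rewards are replaced by 1. Then $\mathbf 1\le\varphi\le H\mathbf 1$ and $A_a\varphi\ge1$ for all $a$. So a policy $\mu$ that chooses its rows at random satisfies $P_\mu\varphi\le\varphi-\mathbf 1$, and hence also $\sum_jP_\mu^j\mathbf 1\le H\mathbf 1$. Its expected total reward $x^\mu$ is at most $x'$, since all slacks at $x'$ are nonnegative.

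Consider the program
$$\max\Big\{\sum_ar_ay_a:\ \sum_ay_aA_a=\mathbf 1^\top,\ \ 0\le y_a\le2N'H\Big\}.$$
Its matrix has full rank, because $I-P_\pi$ is invertible. Let $y_a^\mu$ be the expected number of uses of $a$ under $\mu$, summed over all start variables. Then $y^\mu$ is feasible and has objective $\sum_vx_v^\mu$. Conversely, every feasible $y$ equals $y^\mu$ for the policy that chooses among the rows of each variable in proportion to $y$. So the optimum is $\sum_vx'_v$.

The uniform policy has $1/N'\le y_a^\mu\le N'H$, so we may take $\varrho=1/N'$. With $\varepsilon=Z^{-O(1)}$, the Fact yields a policy $\mu$ with $\sum_v(x'_v-x^\mu_v)\le Z^{-5}$. Each term is nonnegative, so $x^\mu$ is accurate enough. Finally, $x^\mu=r_\mu+P_\mu x^\mu$, and every transition of $P_\mu$ lies within a bag. State elimination along the decomposition, as in [3], computes $x^\mu$ in $O(N'k^2)$ time. ∎

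*Pieces.* Let $\rho=\lceil\sqrt{Nk}\,\rceil$. A *piece* is a highest node of the row tree with at most $\rho$ leaves below it. The pieces partition the rows. Each depth has at most $N/\rho$ nodes with more than $\rho$ leaves, so the number of pieces is $q=O(hN/\rho)$.

*Shortcut Rows.* In each piece $b$, and for each variable that owns a row of $L_b$, we *choose* one such row. We read the chosen rows of the variables in $\operatorname{int}(b)$ as equations and use them to eliminate these variables. The remaining chosen rows become at most $k$ *shortcut rows* over $\partial b$. A shortcut row gives the expected reward and the exit distribution of the walk until it next visits $\partial b$.

We eliminate the sets $I_c$ from the bottom up. At a node $c$, only the surviving chosen rows below $c$ are affected. They have distinct owners, and all their variables lie in $B_c$. So each elimination takes $O(k^2)$ time, and a piece takes $O(\rho k^2)$ time. We redo this computation whenever the piece loses a row.

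**Algorithm 3.** A phase with ratio $Z$.

1. Call a piece $b$ *closed* if
$$\min_y\big(S_b(y,1)+Z^{-12}\|y-x^0_{\partial b}\|_2^2\big)\le\Delta_5^2,\tag{4}$$
and *open* otherwise.
2. Form the *reduced system* from the live rows of the open pieces and the shortcut rows of the closed pieces. Compute $\tilde x$ within $\Delta_4$ of its solution.
3. If $S_b(\tilde x_{\partial b},1)\le\Delta_2^2$ for all closed $b$, delete the rows of open pieces with $s_a(\tilde x)>2H\Delta_2$.
4. Otherwise the phase is *expensive*. Compute $\tilde x$ within $\Delta_4$ of $x^*$ using all live rows, and delete all rows with $s_a(\tilde x)>2H\Delta_2$.

**Lemma 8.** *Lemma 7 applies in steps 2 and 4, and Algorithm 3 is a phase with ratio $Z$. At the start of a phase, every open piece has a live row with $s_a^*>\Delta_6$. If the phase is expensive, then at its start some closed piece has a live row with $s_a^*>\Delta_3$.*

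*Proof.* From (1), (2) and $\Phi^*\le N\Delta^2$ we obtain
$$|s_a(x^0)|\le\sqrt N\Delta\ \ \text{for }a\in L,\qquad\|x^0-x^*\|_2\le NH\Delta=Z\Delta/10.\tag{5}$$
Let $L'$ consist of the live rows of open pieces and the chosen rows of closed pieces. This is a Bellman system of horizon $H$, and we let $x'$ be its solution. A walk of the reduced system is a walk of $L'$ in which the visits to interiors of closed pieces are skipped. So the reduced system has horizon $H$, and its solution is the restriction of $x'$.

*Applicability.* For the reduced system, take the bags $B_c$ and replace the subtree of each closed piece $b$ by the single bag $\partial b$. As the given point, take $x^0$. To bound the slack of a shortcut row of $b$, change $x^0$ on $\operatorname{int}(b)$ so that the chosen rows of these variables have slack zero. By Lemma 1(3) and (5), the change is at most $H\sqrt N\Delta$. The slack of the shortcut row at $x^0$ equals the slack of its original row at the new point. Its absolute value is therefore at most $3H\sqrt N\Delta\le Z\Delta$. For all other rows, and for step 4, use (5) directly.

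*Correctness.* Suppose that the test in step 3 succeeds. Extend $\tilde x$ to each closed piece by the minimizer that defines $S_b(\tilde x_{\partial b},1)$. The live rows of closed pieces then have $|s_a(\tilde x)|\le\Delta_2$. Those of open pieces have $s_a(\tilde x)\ge-2\Delta_4$.

Every variable either owns a live row in a closed piece, or owns a row in an open piece with $s_a(x')=0$. In both cases it owns a row with $s_a(\tilde x)\le\Delta_2$. Lemma 1 now gives $\|\tilde x-x^*\|_\infty\le H\Delta_2$. This bound also holds in step 4.

Thus $|s_a(\tilde x)-s_a^*|\le2H\Delta_2$ for all rows. The deleted rows are not tight, and the surviving rows have $s_a^*\le4H\Delta_2\le\Delta_1$.

*Open pieces.* Substitute $y=x^*_{\partial b}$ in (4). By (5), the second term is at most $\Delta_5^2/100$. So an open piece has $\sum_{a\in L_b}(s_a^*)^2>0.99\,\Delta_5^2$, and one of its live rows has $s_a^*>\Delta_6$.

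*Expensive phases.* Suppose that all live rows of closed pieces have $s_a^*\le\Delta_3$. At $x^*$, all rows of $L'$ have nonnegative slack, and every variable owns a row of $L'$ with slack at most $\Delta_3$. Lemma 1, applied to $L'$, gives $\|x'-x^*\|_\infty\le H\Delta_3$. So the vector $\tilde x$ of step 2 is within $2H\Delta_3$ of $x^*$.

Extend $\tilde x$ by $x^*$ inside a closed piece $b$. All slacks in $L_b$ then have absolute value at most $5H\Delta_3$. Hence $S_b(\tilde x_{\partial b},1)\le25NH^2\Delta_3^2\le\Delta_2^2$, and the phase is not expensive. ∎

We *blame* an expensive phase on a closed piece given by Lemma 8. The live rows of this piece can almost be satisfied as equations, but not at $x^*$. We show that the rows which survive the next few phases constrain some boundary direction much more weakly. This can happen only $O(k)$ times.

**Lemma 9.** *Each piece is blamed for $O(k)$ phases.*

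*Proof.* Fix a piece $b$. Let $W$ be the matrix of the form $d\mapsto S_b(d,0)+Z^{-12}\|d\|_2^2$ on $\mathbb R^{\partial b}$. Deleting rows can only decrease $W$ in the positive semidefinite order. Extending $d$ by zero shows that $S_b(d,0)\le4N\|d\|_2^2$. So all eigenvalues of $W$ lie in $[Z^{-12},Z]$, and $\det W$ can fall by a total factor of at most $Z^{13k}$.

Consider the start of a phase blamed on $b$, and write $\eta=\Delta_5$. Let $y$ attain the minimum in (4), and extend it to $\operatorname{int}(b)$ by the minimizer that defines $S_b(y,1)$. Put $d=(x^*-y)_{\partial b}$. By (4) and (5),
$$\sum_{a\in L_b}s_a(y)^2\le\eta^2,\qquad Z^{-6}\|d\|_2\le2\eta.$$

Let $\sigma=\sqrt{S_b(d,0)}$, and let $e$ be the extension of $d$ that attains this value. The vector $y+e$ agrees with $x^*$ on $\partial b$, and its slacks on $L_b$ have absolute value at most $\eta+\sigma$. The tight rows owned by $\operatorname{int}(b)$ belong to $L_b$. By Lemma 1(3), $y+e$ is therefore within $H(\eta+\sigma)$ of $x^*$ on $\operatorname{int}(b)$.

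It follows that $s_a^*\le3H(\eta+\sigma)$ for all $a\in L_b$. One of these slacks exceeds $\Delta_3=Z^2\eta$, so $\sigma\ge Z\eta$. Thus
$$d^\top Wd\ge Z^2\eta^2.$$

Now consider the start of any phase at least six phases later, with live set $L^+$ and matrix $W^+$. Every row in $L^+$ has $s_a^*\le\eta/Z$. The vector $x^*-y$ extends $d$, and $A_a(x^*-y)=s_a^*-s_a(y)$. So $\sum_{a\in L_b^+}(A_a(x^*-y))^2\le4\eta^2$, and therefore
$$d^\top W^+d\le8\eta^2\le d^\top Wd/Z.$$

All eigenvalues of $W^{-1/2}W^+W^{-1/2}$ lie in $(0,1]$, and one of them is at most $1/Z$. Hence $\det W^+\le\det W/Z$. Applying this to every sixth phase blamed on $b$ shows that there are at most $6(13k+1)$ such phases. ∎

It remains to add up the costs of Algorithm 1 with $K=Z$. The following counts hold for every outcome of the random choices.

- By Lemma 2 there are $O(N)$ phases. In each, computing $x^0$ on the boundaries of the pieces and performing the tests takes $O(qk^3)$ time. The at most $qk$ shortcut rows contribute $\tilde O(qk^3\log Z)$ to step 2.
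- A fixed row satisfies $\Delta_6<s_a^*\le\Delta$ in at most six phases. By Lemma 8, pieces are therefore open at most $6N$ times in total. Each such occasion contributes $\tilde O(\rho k^2\log Z)$.
- By Lemma 9 there are $O(qk)$ expensive phases, each costing $\tilde O(Nk^2\log Z)$.
- There are at most $N$ deletions. Each costs $O(k^2h+\rho k^2)$, including the new shortcut rows.

The total is $\tilde O(Nk^2(qk+\rho)\log Z)$. Our choice of $\rho$ gives the next theorem.

**Theorem 2.** *Given a $k$-decomposed Bellman system with $N$ rows and horizon $H\ge2$, Algorithms 1 and 3 compute its solution and a policy of tight rows in $\tilde O(N^{3/2}k^{5/2}\log H)$ expected time. The output is always correct.*

### 3.5 Computing Discounted Sums, Hitting Probabilities and Mean Payoffs

The equation of a probabilistic vertex involves all its successors, and these need not share a bag. We therefore split each random choice into binary choices that follow the tree decomposition.

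*The Edge Tree.* Balance the decomposition by [4], and assign every edge to a bag that contains both its endpoints. Attach the edges of each bag below it as the leaves of a balanced binary tree. Then make the whole tree binary, remove subtrees that contain no edge, and suppress nodes with one child.

The result is a binary tree $T$ of depth $O(\log n)$ whose leaves are the edges. For a node $b$, let $Y_b$ be the set of vertices incident both to an edge below $b$ and to an edge not below $b$. This set lies in the bag from which $b$ arose, so $|Y_b|=O(t)$.

*Variables and Rows.* For a probabilistic vertex $v$, let $T_v$ be the binary tree formed by its outgoing edges and their lowest common ancestors in $T$. We create one variable for each controlled vertex and one for each node of each $T_v$. The variable at the root of $T_v$ is identified with $v$. There are two kinds of rows.

- An internal node $u$ of $T_v$ with children $u',u''$ owns the single *mixing row* $x_u\ge p'x_{u'}+p''x_{u''}$. Here $p'$ and $p''$ are the probabilities that $\delta(v)$ selects an edge below $u'$ and $u''$, given that it selects one below $u$.
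- Each edge $(v,w)$ has an *edge row*. Its owner $u$ is $v$ if $v$ is controlled, and the corresponding leaf of $T_v$ otherwise. The row depends on the objective. It involves only $u$, $w$ and possibly one fixed vertex $z$.

There are $N\le2m$ rows, and the policies correspond to the strategies of the MDP.

**Lemma 10.** *This system can be made $O(t)$-decomposed in $O(mt\log n)$ time. If every policy uses at most $H+2$ edge rows in expectation from every variable, then the system has horizon $O(H\log n)$.*

*Proof.* For an internal node $b$ of $T$ with children $b_1,b_2$, let $J_b$ be the set of probabilistic vertices with outgoing edges below both children. Then $J_b\subseteq Y_{b_1}$. These are exactly the vertices $v$ for which $b$ is an internal node of $T_v$. Put $J_b=\emptyset$ at leaves.

Whenever $J_b\ne\emptyset$, insert a node $b^+$ directly above $b$. Its other child is a balanced tree on the $|J_b|$ mixing rows belonging to $b$. This produces a row tree of depth $O(\log n)$. All the sets and probabilities involved are computed in one bottom-up pass.

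At most $3|J_b|$ variables occur in the attached tree, so its boundaries have size $O(t)$. Now consider the boundaries of $b$ and $b^+$, ignoring $z$. If $v\notin Y_b\cup J_b$, then the rows involving $v$ or a variable of $T_v$ are either all below $b$ or all outside the subtree of $b^+$ (of $b$, if $b^+$ does not exist). If $v\in Y_b\cup J_b$, then it contributes at most three boundary variables. These are $v$ itself and at most two nodes of $T_v$ whose row is separated from the row of their parent. So all boundaries have size $O(t)$.

Finally, mixing rows never stop the walk, and at most $O(\log n)$ of them occur consecutively. This gives the bound on the horizon. ∎

*Discounted Sums.* The edge row of $(v,w)$ is $x_u\ge R(v,w)+\lambda x_w$. The expected total reward of a policy is the discounted sum of the corresponding strategy. The expected number of edge rows used is $1/(1-\lambda)\le H$.

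*Hitting Probabilities.* The edge row of $(v,w)$ is $x_u\ge1$ if $v\in\mathfrak T$. It is $x_u\ge0$ if $v$ has no path to $\mathfrak T$, and $x_u\ge x_w$ otherwise. The expected total reward of a policy is the hitting probability of the strategy. By the definition of $H$, at most $H+2$ edge rows are used in expectation.

*Mean Payoffs.* Following [2], we solve two systems. In the first, the edge row of $(v,w)$ is $x_u\ge1+x_w$ if $w\ne z$, and $x_u\ge1$ if $w=z$. Its solution $\varphi$ is the largest expected number of edges up to and including the next edge into $z$. So $1\le\varphi_u\le H+1$ for all $u$, and Lemma 10 applies.

Put $\psi_z=0$, and $\psi_w=\varphi_w$ for $w\ne z$. The second system has the edge rows
$$x_u\ge\frac{R(v,w)+\psi_wx_w+(\varphi_u-1-\psi_w)x_z}{\varphi_u}$$
and the rescaled mixing rows
$$x_u\ge\frac{p'\varphi_{u'}x_{u'}+p''\varphi_{u''}x_{u''}}{\varphi_u}.$$
All coefficients of variables are nonnegative, because $\varphi_u\ge1+\psi_w$. In a mixing row they sum to 1, because $\varphi_u=p'\varphi_{u'}+p''\varphi_{u''}$. An edge row stops the walk with probability $1/\varphi_u\ge1/(H+1)$. So the proof of Lemma 10 applies to this system too.

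Let $x^*$ be its solution. Put $\gamma=x_z^*$ and $f_u=\varphi_u(x_u^*-\gamma)$, so that $f_z=0$. After multiplication by $\varphi_u$, the slack of an edge row at $x^*$ is $f_u+\gamma-R(v,w)-f_w$, and that of a mixing row is $f_u-p'f_{u'}-p''f_{u''}$. Therefore
$$f_v+\gamma=\max_{(v,w)\in E}\big(R(v,w)+f_w\big)\qquad\text{or}\qquad f_v+\gamma=\sum_w\delta(v)(w)\big(R(v,w)+f_w\big),$$
according to whether $v$ is controlled or probabilistic.

Summing these relations along a walk shows that the expected reward of its first $j$ steps is at most $j\gamma+2\|f\|_\infty$ under every strategy. Under a strategy made of tight rows it is at least $j\gamma-2\|f\|_\infty$. So every vertex has value $\gamma$, and such a strategy is optimal.

Each objective thus reduces to at most two systems with $O(m)$ rows, $k=O(t)$ and horizon $O(H\log n)$. Theorems 1 and 2 now give our main result.

**Theorem 3.** *Suppose we are given an MDP with $n$ vertices and $m$ edges, a tree decomposition of width $t$, and a hitting-probability, discounted-sum or mean-payoff objective together with a horizon $H$ as defined in Section 2.1. Then the exact values of all vertices and an optimal strategy can be computed*

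1. *deterministically, with $O((n+m)\,t^2H^4\log^8(nH))$ arithmetic operations, and*
2. *by a Las Vegas algorithm, with $\tilde O((n+m)^{3/2}\,t^{5/2}\log H)$ arithmetic operations in expectation.*
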